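\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{A Short Proof of the Lattice Theorem for Fire Sale Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a fire sale game, each agent chooses which share of her portfolio to sell, subject to a leverage cap, and her sales lower the prices for everyone. The main theorem of Bertschinger, Hoefer, Krogmann, Lenzner, Schuldenzucker and Wilhelmi concerns games with continuous, increasing price functions in which sellers receive post-sale prices or price impact is convex. It says that the Nash equilibria form a non-empty complete lattice. We give a short proof that uses no derivatives, no description of the best responses and no fixed point theorem. The same argument shows that iterating largest best responses, starting with no sales, converges to the greatest equilibrium. For strictly increasing prices, our proof covers all pure equilibria, including those that the original proof excludes by a tie-breaking rule. For weakly increasing prices, we prove the theorem under that rule, and show that the rule can be dropped in the convex case but not in general.
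\end{abstract}

\section{Introduction}

In September 2022, falling prices of British government bonds forced leveraged funds to sell these bonds. The sales pushed prices down further, until the Bank of England stepped in as a buyer. A spiral of this kind is called a \emph{fire sale}. Where it ends depends on the decisions of many investors, each of whom has to keep her own leverage under control.

\citet{BHKLSW} model these decisions as a \emph{fire sale game}. Their main theorem identifies two settings, post-sale prices and convex price impact, in which the equilibria form a non-empty complete lattice. In particular, there is one equilibrium in which every agent sells least. In this paper, we derive that theorem from a comparison of just two strategies.

\subsection{Related Work}

The game builds on the market model of \citet{CS}. The only earlier proof of the lattice theorem that we know is the one in \citet{BHKLSW}. It shows that a truncated leverage ratio is monotonic (Proposition~1 there) and then determines the best responses in each setting. Under post-sale prices, an agent sells as little as she may (Proposition~4). Under convex price impact, differentiation shows that her equity is convex in her own strategy (Proposition~5). She therefore sells as little as she may or sells everything, and a further argument shows that the choice between the two is monotonic (Proposition~6). The theorem of \citet{Tarski} then gives the lattice (Theorem~1). Convergence of best responses (Theorem~2) takes an additional continuity argument, again with two cases.

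Order-theoretic methods also appear in other models of strategic liquidation. \citet{BW} study deleveraging as a game with strategic complementarities, and \citet{BF} and \citet{BK} obtain equilibria from Tarski's theorem.

The general theory of such games is due to \citet{Topkis79}, \citet{Vives} and \citet{Zhou}; see also \citet{Yu}. We use none of its theorems, but we borrow three of its ideas. Deducing monotonicity of best responses from increasing differences, and iterating them from an extreme profile, go back to Topkis. Restricting best responses to the profiles that bound a given set of equilibria is Zhou's device. Obtaining the whole lattice by iteration follows \citet{Echenique}.

\subsection{Our Contribution}

The standard lattice theorem for constrained supermodular games \citep[Theorem~4.2.1]{Topkis98} requires the feasible profiles to form a sublattice. Leverage caps violate this requirement, because selling more can raise an agent's leverage (Example~\ref{ex:meet}). Our observation is that this never affects her choice:
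\begin{quote}
\emph{If an agent meets the cap and can sell more without losing equity, then she still meets the cap after doing so.}
\end{quote}
The proof is one line, and it removes the need to determine the best responses. A single exchange argument (Proposition~\ref{prop:exchange}) takes the place of Propositions~4, 5 and~6 of \citet{BHKLSW}. From those three proofs we keep only an identity for the change in equity, \eqref{eq:gain} below, which is used there for the two extreme strategies. One decreasing sequence then yields existence, lattice structure and convergence together (Theorem~\ref{thm:main}).

The argument also gives slightly more. \citet{BHKLSW} break ties towards selling less and identify the equilibria with the fixed points of the resulting map. A game can have other Nash equilibria, and for strictly increasing prices we prove the theorem for the full set. Section~\ref{sec:ties} recovers the statement about fixed points, also for weakly increasing prices.

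\section{Preliminaries}

\subsection{The Model}

We recall the game of \citet{BHKLSW}. There are $n$ agents and $m$ tradable assets. Agent $i$ has illiquid assets $a_i^I>0$, liabilities $l_i$, and an amount $x_{ij}\ge 0$ of asset $j$, where $\sum_i x_{ij}\le 1$. Her strategy is the share $y_i\in[0,1]$ of her portfolio that she keeps. We order profiles point-wise.

Asset $j$ has a continuous, increasing price function $p_j$ on $[0,1]$ with $p_j(0)=0$ and $p_j(1)=p_j^0$. Until Section~\ref{sec:ties}, ``increasing'' means strictly increasing. We write $p_j(y)=p_j(\sum_i y_ix_{ij})$ and $V_i(y)=\sum_j x_{ij}p_j(y)$. For a parameter $\alpha\in[0,1]$, the \emph{risky assets} and the \emph{revenue} of agent $i$ are
\[
a_i(y)=a_i^I+y_iV_i(y),\qquad
\Delta_i(y)=(1-y_i)\sum_j x_{ij}\bigl((1-\alpha)p_j^0+\alpha p_j(y)\bigr).
\]
The case $\alpha=1$ is that of \emph{post-sale prices}. Her \emph{equity} is $e_i=a_i+\Delta_i-l_i$, that is,
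\begin{equation}\label{eq:equity}
e_i(y)=a_i^I-l_i+(1-\alpha)(1-y_i)\sum_j x_{ij}p_j^0+\bigl(\alpha+(1-\alpha)y_i\bigr)V_i(y).
\end{equation}
The \emph{leverage cap} $\lambda>1$ demands that $e_i(y)>0$ and $a_i(y)/e_i(y)\le\lambda$. Since $a_i(y)>0$, this is equivalent to
\begin{equation}\label{eq:cap}
a_i(y)\le\lambda\, e_i(y).
\end{equation}
We call $y_i$ \emph{feasible} at $y_{-i}$ if $y_i=0$ or \eqref{eq:cap} holds. The utility of agent $i$ is $e_i(y)$ if $y_i$ is feasible, and $-\infty$ otherwise.

Let $B_i(y_{-i})$ be her set of best responses, i.e., the feasible strategies of largest equity. The set $E$ of Nash equilibria consists of the profiles with $y_i\in B_i(y_{-i})$ for all $i$. The \emph{best-response function} $\Phi$ is given by $\Phi_i(y)=\max B_i(y_{-i})$.

\subsection{Basic Properties}

In the rest of this section we fix an agent $i$. We write $r,s,t$ for her strategies and $z,z'$ for profiles of the other agents.

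\begin{prop}\label{prop:feasible}
Feasibility has the following properties.
\begin{enumerate}[label=(\alph*)]
\item The pairs $(s,z)$ with $s$ feasible at $z$ form a closed set, and $B_i(z)$ is non-empty and compact.
\item If $s$ is feasible at $z$ and $z\le z'$, then $s$ is feasible at $z'$.
\item If $s$ is feasible at $z$, $t<s$, and $e_i(t,z)\ge e_i(s,z)$, then $t$ is feasible at $z$.
\end{enumerate}
\end{prop}

\begin{proof}
(a) The functions $a_i$ and $e_i$ are continuous, and $0$ is always feasible.

(b) Condition \eqref{eq:cap} reads $\lambda l_i\le(\lambda-1)a_i+\lambda\Delta_i$, and both $a_i$ and $\Delta_i$ are non-decreasing in $z$.

(c) As $s>0$, it satisfies \eqref{eq:cap}. Hence $a_i(t,z)\le a_i(s,z)\le\lambda e_i(s,z)\le\lambda e_i(t,z)$.
\end{proof}

\subsection{Post-Sale Prices and Convex Prices}

We now show that two best responses that are in the wrong order can be exchanged.

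\begin{prop}\label{prop:exchange}
Suppose that (1) $\alpha=1$ or (2) every $p_j$ is convex. Let $z\le z'$, $s\in B_i(z)$ and $t\in B_i(z')$. If $t<s$, then $t\in B_i(z)$ and $s\in B_i(z')$.
\end{prop}

\begin{proof}
Let $d=e_i(s,z)-e_i(t,z)$ and $d'=e_i(s,z')-e_i(t,z')$. We have $d'\le 0$, because $s$ is feasible at $z'$ by Proposition~\ref{prop:feasible}(b). We have $d\ge 0$, because otherwise $t$ would be better than $s$ at $z$ and, by Proposition~\ref{prop:feasible}(c), feasible. We claim that $d=d'=0$.

In case (1), \eqref{eq:equity} gives $e_i=a_i^I-l_i+V_i$. If some $x_{ij}$ were positive, we would get $d'>0$. So $V_i=0$ and $d=d'=0$. In case (2), \eqref{eq:equity} gives
\begin{equation}\label{eq:gain}
e_i(r,z')-e_i(r,z)=\bigl(\alpha+(1-\alpha)r\bigr)\cdot\sum_j x_{ij}\bigl(p_j(r,z')-p_j(r,z)\bigr).
\end{equation}
Both factors are non-negative and non-decreasing in $r$. For the second, note that $p_j(r,z')-p_j(r,z)$ is the increment of a convex function over an interval of fixed length, which moves to the right as $r$ grows. Comparing $r=s$ with $r=t$ gives $d'\ge d$, and again $d=d'=0$.

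Thus $s$ and $t$ yield equal equity at $z$ and equal equity at $z'$. By Proposition~\ref{prop:feasible}(b) and (c), both are feasible at $z$ and at $z'$.
\end{proof}

\section{Equilibrium Existence and Convergence}

Proposition~\ref{prop:exchange} implies at once that $\Phi$ is monotonic, so Tarski's theorem would now finish the proof for the fixed points of $\Phi$. The following direct argument covers all equilibria and proves convergence along the way. The two parts of the statement are Theorems~1 and~2 of \citet{BHKLSW}.

\begin{thm}\label{thm:main}
Consider a fire sale game with strictly increasing prices in which (1) $\alpha=1$ or (2) every $p_j$ is convex. Then $E$ is a non-empty complete lattice under the point-wise order. Moreover, the iterates of $\Phi$ starting from $(1,\dots,1)$ converge to the greatest element of $E$.
\end{thm}

\begin{proof}
Let $S\subseteq E$ and let $b$ be the point-wise infimum of $S$, with $b=(1,\dots,1)$ if $S=\emptyset$. We construct a greatest equilibrium below $b$. For profiles $y\le b$, define
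\[
\Phi^b_i(y)=\max\bigl(B_i(y_{-i})\cap[0,b_i]\bigr).
\]

\emph{Step 1: $\Phi^b$ is well-defined and monotonic.}
Let $y\le b$ and $s=\min B_i(y_{-i})$. Each $v\in S$ satisfies $y\le v$ and $v_i\in B_i(v_{-i})$. If $v_i<s$, Proposition~\ref{prop:exchange} would put $v_i$ in $B_i(y_{-i})$, contrary to the choice of $s$. Hence $s\le b_i$, and the maximum exists. Now let $y\le y'\le b$. If $\Phi^b_i(y')<\Phi^b_i(y)$, Proposition~\ref{prop:exchange} would put $\Phi^b_i(y)$ in $B_i(y'_{-i})\cap[0,b_i]$, contrary to the definition of $\Phi^b_i(y')$.

\emph{Step 2: The iterates converge to an equilibrium.}
Let $y^1=b$ and $y^{k+1}=\Phi^b(y^k)$. Since $y^2\le y^1$ and $\Phi^b$ is monotonic, the sequence decreases to a limit $y^*\le b$. Each $y_i^{k+1}$ is feasible at $y^k_{-i}$, so $y_i^*$ is feasible at $y^*_{-i}$ by Proposition~\ref{prop:feasible}(a). Any $r$ that is feasible at $y^*_{-i}$ is feasible at every $y^k_{-i}$ by Proposition~\ref{prop:feasible}(b), and therefore
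\[
e_i(r,y^k_{-i})\le e_i(y_i^{k+1},y^k_{-i}).
\]
In the limit, $e_i(r,y^*_{-i})\le e_i(y^*)$. Thus $y^*\in E$.

\emph{Step 3: Every equilibrium $v\le b$ satisfies $v\le y^*$.}
We have $v\le\Phi^b(v)$ by the definition of $\Phi^b$. So $v\le y^k$ implies $v\le\Phi^b(y^k)=y^{k+1}$, and the claim follows by induction.

Hence every $S\subseteq E$ has an infimum in $E$, namely $y^*$. It then also has a supremum, the infimum of its upper bounds in $E$. For $S=\emptyset$ we have $\Phi^b=\Phi$, so $E$ is non-empty and the iterates of $\Phi$ converge to its greatest element.
\end{proof}

\subsection{Ties and Weakly Increasing Prices}\label{sec:ties}

One may prefer to count only the fixed points of $\Phi$ as equilibria, or to allow price functions with flat pieces. The same proof applies.

\begin{cor}\label{cor:weak}
Let the continuous price functions be only non-decreasing. In case (2), the conclusions of Theorem~\ref{thm:main} still hold. In both cases (1) and (2), the fixed points of $\Phi$ form a non-empty complete lattice, and the iterates of $\Phi$ from $(1,\dots,1)$ converge to the greatest element of $E$.
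\end{cor}

\begin{proof}
Strictness was used only in case (1) of Proposition~\ref{prop:exchange}, which gives the first claim. In that case we still have $d'\ge0$, and hence $s\in B_i(z')$. So $\Phi$ is monotonic in both cases.

Let $S$ be a set of fixed points and define $b$ as before. For $y\le b$ and $v\in S$ we have $\Phi(y)\le\Phi(v)=v$, so $\Phi(y)\le b$ and $\Phi^b(y)=\Phi(y)$. This replaces Step~1. Steps~2 and~3 are unchanged and give a greatest equilibrium $y^*\le b$. It is a fixed point, since $y^*\le\Phi(y^*)\le\Phi(y^k)=y^{k+1}$ for all $k$. As all fixed points are equilibria, $y^*$ is the infimum of $S$ among them, and we conclude as before.
\end{proof}

The following examples are not needed for the proofs. Each has a single asset, $\lambda=5$, and two agents with $a_i^I=1$ and $x_{i1}=1/2$. The first shows that $E$ can be larger than the set of fixed points. The second shows that, in case (1), the lattice property of $E$ can fail without strictness.

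\begin{example}
Let $\alpha=1/2$, $p_1(x)=x$ and $l_i=0$. Then $e_i\ge a_i$, so all strategies are feasible. We have $e_i(s,0)=5/4-s(1-s)/8$ and thus $B_i(0)=\{0,1\}$. The profile $(0,0)$ is a Nash equilibrium, although $\Phi(0,0)=(1,1)$. \hfill$\lhd$
\end{example}

\begin{example}
Let $\alpha=1$, $p_1(x)=\min(2x,1)$ and $l_i=0$. Again all strategies are feasible, and $e_i(y)=1+\min(y_1+y_2,1)/2$. The equilibria are the profiles with $y_1+y_2\ge1$. Among them, $(1,0)$ and $(0,1)$ have no common lower bound. \hfill$\lhd$
\end{example}

\section{Discussion and Conclusions}

For post-sale prices and for convex price impact, we have reduced the lattice theorem to one exchange argument. The leverage cap is what keeps the standard theory from applying directly, even in the most regular games.

\begin{example}\label{ex:meet}
Take the two agents above with $\alpha=1$, $p_1(x)=x$ and $l_i=1$. A strategy $s>0$ is feasible at $z$ if and only if $(5-s)(s+z)\ge4$. Both agents play feasible strategies in $(1,0)$ and in $(1/2,1)$. In the point-wise minimum $(1/2,0)$, the strategy of Agent~1 is infeasible. \hfill$\lhd$
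\end{example}

By Proposition~\ref{prop:feasible}(c), an infeasible strategy that lies below a feasible one yields less equity, so the agent would not have chosen it anyway. Convexity of prices is then needed only to make the second factor in \eqref{eq:gain} non-decreasing in $r$. Since both propositions concern one agent at a time, the proofs are unchanged if every agent has her own cap $\lambda_i>1$ and, in the convex case, her own parameter $\alpha_i\in[0,1]$.

\end{document}
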